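# A Short Convergence Proof for the Hybrid Forward–Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the strong convergence theorem of Liu, Qin and Yao for their inertial hybrid forward–backward algorithm. The algorithm solves a strongly monotone Lipschitz variational inequality over the nonempty zero set of the sum of a maximally monotone operator and a cocoercive operator in a real Hilbert space. A penalty inequality, which does not involve the algorithm, reduces the theorem to one linear recursion. The proof needs no preliminary bound on the iterates, no subsequence of them, no case distinction and no lemma on real sequences. It covers the original theorem in full and leaves three of its parameter restrictions unused.

**Keywords:** forward–backward splitting; hybrid steepest descent; inertia; penalty inequality; strong convergence

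## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity $Id$. An operator $A:H\to 2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge 0$ for all $(x,u),(y,v)$ in its graph $\operatorname{gph}A$. It is *maximally monotone* if, in addition, it has no proper monotone extension. For $\rho,\kappa>0$, operators $B,S:H\to H$ are called *$\rho$-cocoercive* and *$\kappa$-strongly monotone*, respectively, if
$$\langle Bx-By,x-y\rangle\ge\rho\|Bx-By\|^2,\qquad \langle Sx-Sy,x-y\rangle\ge\kappa\|x-y\|^2,\qquad\forall x,y\in H.$$

For $A$ maximally monotone and $B$ cocoercive, consider the problem
$$\text{find } x\in H \text{ such that } 0\in Ax+Bx, \tag{1}$$
and write $\Omega$ for its solution set. The forward–backward method [1] approaches (1) by iterating $(Id+\nu_nA)^{-1}(Id-\nu_nB)$. Alvarez and Attouch [2] added an inertial term to the proximal point method, and Lorenz and Pock [3] studied the corresponding forward–backward scheme. In general these methods converge only weakly.

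One can single out a point of $\Omega$ by means of a strongly monotone Lipschitz operator $S$ and the variational inequality
$$\text{find } a\in\Omega \text{ such that } \langle Sa,z-a\rangle\ge0,\quad\forall z\in\Omega, \tag{2}$$
whose solution set is written $VI(\Omega,S)$. Yamada [4] introduced the hybrid steepest descent method for problems of this kind. In [5], Liu, Qin and Yao combined it with splitting and inertia:
$$p_{n+1}=(Id-\delta\eta_nS)(Id+\nu_nA)^{-1}(Id-\nu_nB)\big(p_n+\mu_n(p_n-p_{n-1})\big).$$
Their main theorem gives strong convergence to the solution $a$ of (2), under conditions recalled in Section 3. For general convergence theorems without inertia, see [6,7].

The difficulty is that $\|p_n-a\|$ need not decrease. We know of four ways in which this has been handled for such iterations.

- The proof in [5] first bounds the iterates and then separates two cases, according to whether their distance to a solution eventually decreases. One case uses a lemma of the type in Xu [8], and the other uses Maingé's subsequence lemma [9].
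- Saejung and Yotkaew [10] and He and Yang [11] move the case analysis into a lemma on real sequences, whose hypothesis is then checked along subsequences of the iterates. A recent lemma in this spirit is [12, Lemma 3.1].
- Aoyama and Kimura [13] reduce hybrid steepest descent to Halpern's iteration, whose convergence must be proved separately.
- One can keep the negative residual term, divided by $\eta_n$, inside the error term of Xu's lemma. One then bounds the iterates, shows that the upper limit of the error term is finite, and examines a subsequence attaining it. We recall this device from work such as [14,15]; the attribution is from memory.

The last device is the closest to our argument, which also uses the residual to offset the error term. The difference is that we do so through an inequality valid on the whole graph of $A+B$ (Lemma 3). Nothing then has to be proved about the iterates in advance. For each $\varepsilon>0$, expanding a square gives
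$$\|p_{n+1}-a\|^2\le\big(1-\tfrac12\kappa\delta\eta_n\big)\|p_n-a\|^2+2\varepsilon\delta\eta_n$$
for all large $n$, and the theorem follows.

The idea behind Lemma 3 comes from penalty methods. The lemma is an operator analogue of the estimate $\omega(t)=o(t)$ for the penalized value function $\omega$ introduced by Cabot [16] and studied in [17]. On bounded sets it reflects the fact that approximate solutions of (1) nearly satisfy the inequality imposed on $z$ in (2). The fixed point version of that fact is used in the quantitative analyses [18,19]. Our contribution is the global form of the inequality and the short proof that it yields.

## 2. Preliminaries

In this section, $A$ is maximally monotone, $B$ is $\rho$-cocoercive, and $S$ is $\kappa$-strongly monotone and $\iota$-Lipschitz continuous. We put $G=A+B$ and assume that $\Omega=G^{-1}(0)\ne\emptyset$. Note that $G$ is monotone and that $B$ is $1/\rho$-Lipschitz continuous.

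We use four textbook results [20]: Banach's contraction principle, the projection theorem for closed convex sets, the existence of weakly convergent subsequences of bounded sequences, and Minty's theorem. The last says that, for $\lambda>0$, the resolvent $(Id+\lambda A)^{-1}$ is a nonexpansive map defined on all of $H$.

The first two lemmas are classical (see [20]). We prove them to keep the paper self-contained.

**Lemma 1.**

*(i) If $u_k\in Gx_k$, $x_k\rightharpoonup z$ and $u_k\to0$, then $z\in\Omega$.*

*(ii) $VI(\Omega,S)$ consists of exactly one point, henceforth denoted by $a$.*

**Proof.** We claim that
$$\Omega=\{z\in H:\ \langle u,x-z\rangle\ge0\ \text{ for all }(x,u)\in\operatorname{gph}G\}. \tag{3}$$
Monotonicity gives "$\subset$". Conversely, let $z$ lie in the right-hand side and put $\lambda=\rho/2$. The contraction $x\mapsto(Id+\lambda A)^{-1}(z-\lambda Bx)$ has a fixed point $x$, which satisfies $(z-x)/\lambda\in Gx$. Testing with this pair gives $x=z$, so $0\in Gz$.

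For (i), let $k\to\infty$ in $\langle u-u_k,x-x_k\rangle\ge0$, where $(x,u)\in\operatorname{gph}G$, and use (3).

For (ii), note that $\Omega$ is closed and convex by (3). With $\gamma=\kappa/\iota^2$, the solutions of (2) are the fixed points of $Proj_\Omega(Id-\gamma S)$, where $Proj_\Omega$ is the metric projection. This map is a contraction, since
$$\|(x-y)-\gamma(Sx-Sy)\|^2\le(1-\kappa^2/\iota^2)\|x-y\|^2.\qquad\square$$

**Lemma 2.** *Let $w\in H$, $0<\nu<2\rho$ and $q=(Id+\nu A)^{-1}(Id-\nu B)w$. Then some $u\in Gq$ satisfies*
$$\|q-a\|^2+c(\nu)\|u\|^2\le\|w-a\|^2,\qquad\text{where } c(\nu)=\Big(1-\frac{\nu}{2\rho}\Big)\Big(\frac1\nu+\frac1\rho\Big)^{-2}.$$

**Proof.** Put $r=w-q$ and $b=Bw-Ba$. We have $r/\nu-Bw\in Aq$ and $-Ba\in Aa$. Monotonicity of $A$ and cocoercivity of $B$ give
$$\frac1\nu\langle r,q-a\rangle\ge\langle b,w-a\rangle-\langle b,r\rangle\ge\rho\|b\|^2-\|b\|\|r\|\ge-\frac{\|r\|^2}{4\rho}.$$
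Hence
$$\|w-a\|^2-\|q-a\|^2=\|r\|^2+2\langle r,q-a\rangle\ge\Big(1-\frac{\nu}{2\rho}\Big)\|r\|^2.$$
Take $u=r/\nu-Bw+Bq\in Gq$, for which $\|u\|\le(1/\nu+1/\rho)\|r\|$. $\square$

The next lemma is the penalty inequality.

**Lemma 3.** *For every $\varepsilon>0$ there is $K>0$ such that*
$$2\langle Sx,x-a\rangle\ge\kappa\|x-a\|^2-K\|u\|^2-\varepsilon,\qquad\forall(x,u)\in\operatorname{gph}G.$$

**Proof.** Otherwise, for each $k=1,2,\dots$, the inequality with $K=k$ fails at some $(x_k,u_k)\in\operatorname{gph}G$. Since $\langle Sx_k,x_k-a\rangle\ge\kappa\|x_k-a\|^2+\langle Sa,x_k-a\rangle$, we get
$$\varepsilon+\kappa\|x_k-a\|^2+k\|u_k\|^2<2\langle Sa,a-x_k\rangle. \tag{4}$$
The right-hand side is at most $2\|Sa\|\|x_k-a\|$. So $(x_k)$ is bounded, and then $u_k\to0$. A subsequence of $(x_k)$ converges weakly to some $z$, and $z\in\Omega$ by Lemma 1(i). Now (4) and (2) give $\varepsilon\le2\langle Sa,a-z\rangle\le0$, a contradiction. $\square$

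## 3. Main Results

The hypotheses on the operators are those of [5], already used in Section 2.

**Assumption 1.**

(a) $S:H\to H$ is $\kappa$-strongly monotone and $\iota$-Lipschitz continuous, with $\kappa,\iota>0$.

(b) $A:H\to2^H$ is maximally monotone, $B:H\to H$ is $\rho$-cocoercive with $\rho>0$, and $\Omega=(A+B)^{-1}(0)\neq\emptyset$.

**Algorithm 1** ([5])**.** Given $p_0,p_1\in H$, compute for $n\ge1$
$$\begin{cases}w_n=p_n+\mu_n(p_n-p_{n-1}),\\ q_n=(Id+\nu_nA)^{-1}(Id-\nu_nB)w_n,\\ p_{n+1}=q_n-\delta\eta_nSq_n.\end{cases}$$

**Assumption 2.** The parameters $\delta,\nu_n,\eta_n$ are positive, the $\mu_n$ are real, and

(C₁) $0<\liminf_{n\to\infty}\nu_n\le\limsup_{n\to\infty}\nu_n<2\rho$;

(C₂) $\eta_n\to0$ and $\sum_n\eta_n=\infty$;

(C₃) $\dfrac{\mu_n}{\eta_n}\|p_n-p_{n-1}\|\to0$.

**Remark 1.** In [5] it is also assumed that $\eta_n<1$, $\eta_{n+1}=O(\eta_n)$ and $\delta<2\kappa/\iota^2$. The following statement therefore contains [5, Theorem 1].

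**Theorem 1.** *Under Assumptions 1 and 2, for all $p_0,p_1\in H$, the sequences $(p_n)$, $(w_n)$ and $(q_n)$ of Algorithm 1 converge strongly to the unique point $a$ of $VI(\Omega,S)$. In particular, their only weak sequential cluster point is $a$, which solves (1).*

**Proof.** Put $s_n=\|p_n-a\|^2$, $t_n=\delta\eta_n$ and $e_n=\|w_n-p_n\|$. Then $t_n\to0$, $\sum_nt_n=\infty$ and $e_n=o(t_n)$.

By Lemma 2 and (C₁), there is $c>0$ such that, for all large $n$ and suitable $u_n\in Gq_n$,
$$\|q_n-a\|^2+c\|u_n\|^2\le\|w_n-a\|^2\le(\sqrt{s_n}+e_n)^2\le(1+e_n)(s_n+e_n). \tag{5}$$
The last step uses $2\sqrt{s_n}\le1+s_n$.

Fix $\varepsilon>0$ and take $K$ from Lemma 3. Applying that lemma to $(q_n,u_n)$ and using $\|Sq_n\|^2\le2\iota^2\|q_n-a\|^2+2\|Sa\|^2$, we obtain
$$\begin{aligned}s_{n+1}&=\|q_n-a\|^2-2t_n\langle Sq_n,q_n-a\rangle+t_n^2\|Sq_n\|^2\\&\le\theta_n\|q_n-a\|^2+Kt_n\|u_n\|^2+\varepsilon t_n+2t_n^2\|Sa\|^2,\end{aligned}$$
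where $\theta_n=1-\kappa t_n+2\iota^2t_n^2\to1$. For large $n$ we have $0<Kt_n\le c\,\theta_n$, so (5) gives
$$s_{n+1}\le\theta_n(1+e_n)(s_n+e_n)+\varepsilon t_n+2t_n^2\|Sa\|^2.$$
The coefficient of $s_n$ is $1-\kappa t_n+o(t_n)$, and the other terms add up to $\varepsilon t_n+o(t_n)$. Hence there is $N$ such that, for all $n\ge N$, we have $\kappa t_n<2$ and
$$s_{n+1}\le\Big(1-\frac{\kappa t_n}{2}\Big)s_n+2\varepsilon t_n. \tag{6}$$
Subtract $4\varepsilon/\kappa$ from both sides and iterate. Since $\sum_n t_n=\infty$,
$$s_{n+1}-\frac{4\varepsilon}{\kappa}\le\Big(s_N-\frac{4\varepsilon}{\kappa}\Big)\prod_{j=N}^n\Big(1-\frac{\kappa t_j}{2}\Big)\longrightarrow0.$$
Thus $\limsup_n s_n\le4\varepsilon/\kappa$ for every $\varepsilon>0$, that is, $p_n\to a$. By (5), also $w_n\to a$ and $q_n\to a$. $\square$

Taking $\mu_n=0$ gives the convergence of the method without inertia [5, Algorithm 2].

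**Remark 2.** The approaches listed in the Introduction also need, in some form, the classical facts in Lemmas 1 and 2, an expansion of $\|p_{n+1}-a\|^2$, and an argument that brings in (2) at a weak cluster point. The proof above uses essentially nothing else. Three further steps have been removed.

- *Bounding the iterates.* Lemma 3 holds on the whole graph of $G$, because any pair violating it satisfies $\|x-a\|\le2\|Sa\|/\kappa$.
- *Showing that residuals vanish, or vanish along selected subsequences.* The descent step costs $Kt_n\|u_n\|^2$, while the forward–backward step gains $c\|u_n\|^2$. Since $t_n\to0$, the gain eventually covers the cost, whatever the size of $u_n$.
- *Controlling the oscillation of $(s_n)$.* Inequality (6) holds at every large index. This replaces the two cases, the lemmas of [9–12], and the finiteness argument for the upper limit.

## 4. Conclusions

Under Assumptions 1 and 2, strong convergence of the hybrid forward–backward algorithm follows from the classical estimate for one forward–backward step and a penalty inequality on the graph of $A+B$. Weak compactness is used once, in the proof of that inequality. The analysis of the iterates is then a direct computation ending in the linear recursion (6).
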